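# Uncomputability of the Capacity-Distortion Function in Memoryless ISAC Systems with Transmitter Side Information and a Known Waveform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memoryless integrated sensing and communications (ISAC) system with one communication user and one radar receiver that knows the transmit signal. The transmitter has side information about the state and no feedback from the user. For strictly causal and causal side information, Li et al. gave a single-letter capacity-distortion (C-D) function, assuming that the user's observation is independent of the side information given the input. We show that without this assumption no finite-letter formula exists. There are fixed finite alphabets on which no algorithm computes the C-D function from the rational transition probabilities, or even produces upper bounds converging to it. If the alphabets may vary, no algorithm approximates it within any fixed number of bits. Both results hold for strictly causal, causal and noncausal side information, already with a uniform state and Hamming distortion. The proof reduces from the undecidability theorem for subgroup tests. For contrast, we give a single-letter formula when the user knows the transmitter's side information, in the strictly causal case without feedback.

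## I. Introduction

### A. Background and Related Works

The C-D function of an ISAC system is the largest data rate compatible with a given estimation error. It has a single-letter form for point-to-point channels with causal or strictly causal side information at the transmitter (SI-T) [2], [3]. The same holds for a transmitter without SI-T that serves one user and senses from its own echo [4].

Li, Andrei, Djuhera, Mönich and Boche [1] brought these models together. They represent a radar as a receiver that observes the channel input, and they use SI-T to model other sensors on the transmitting platform. Their standard ISAC system has one such radar and one user. They determine its C-D function for strictly causal and causal SI-T, provided that the user gives no feedback and its observation is independent of the SI-T given the input [1, Proposition 4]. Later work improves the coding scheme for degraded channels [5].

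The independence assumption fails whenever the transmitter's sensors see something that also affects the user. The description sent to the radar then interferes with the message, but the user can partly predict this interference. Related effects occur when a source is broadcast to receivers with side information [6], [7]. Since there is only one sender and the radar sees the input exactly, one might expect an extra auxiliary random variable to settle the problem. We show that no finite number of them does.

Uncomputability of capacity is known for channels with memory [8], for quantum channels [9], and for relay and interference networks (see [10] and the results of Peng and others reviewed there). Our system is classical and memoryless, and it has neither a relay nor a second sender.

The closest work in method is that of Xiao [9]. Like Xiao, we start from the theorem of Bowen, Chapman, Lubotzky and Vidick [11], [12], which builds on MIP\* = RE [13]. Xiao recovers a permutation by varying two sampling densities and using the fourth-order term of the binary entropy, and Lemma 5 below follows that strategy. The reduction in [9] needs noncommuting quantum outputs, so a different channel construction is required here.

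### B. Contributions

1. We prove that the C-D function of the standard ISAC system is uncomputable as a function of the transition probabilities, on certain fixed alphabets and at each causality level (Theorem 1). This excludes all finite-letter formulas, whatever their cardinality bounds.
2. We prove that, with variable alphabets, it cannot be approximated within any additive constant.
3. We embed every linear optimization over the fixed-point fractions of words in finite permutations, to any accuracy, into the C-D function of a system built from parities and erasures (Theorem 2).
4. We determine the C-D function for strictly causal SI-T without feedback when the user knows the SI-T (Proposition 1). Both extremes of the user's knowledge are thus single-letter.

### C. Paper Structure

Section II collects the tools. Section III gives the model and the main theorem. Section IV introduces an uncomputable permutation problem, and Section V turns it into an ISAC system. Section VI concludes. The longer proofs are in the appendices.

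## II. Notation and Preliminaries

Logarithms have base 2, $h_2$ is the binary entropy, $[n]=\{1,\dots,n\}$ and $\bar p=1-p$. A *mask* is a random set of indices that specifies which variables are shown to an observer. Masks are independent of the data, and entropies of shown variables are always conditioned on the masks.

A real function is *upper semicomputable* if an algorithm, given the argument, lists rationals whose infimum is the function value. Every function that can be computed to arbitrary accuracy has this property.

**Lemma 1** (Shearer [14]). *Let $T=(T_1,\dots,T_m)$, and let the mask $A$ be independent of $(S,T,W)$ and contain each index with probability $p$. Then $H(T_A|W)\ge pH(T|W)$. Hence, if $T$ is a function of $S$,*
$$H(S|W,T_A)\le \bar p\,H(S|W)+p\,H(S|W,T).$$

*Proof.* For each fixed $A$, the chain rule gives $H(T_A|W)\ge\sum_{j\in A}H(T_j|W,T^{j-1})$. Average over $A$. ∎

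A *finite action* $\sigma$ assigns a permutation of a nonempty finite set $\Omega$ to each generator of a free group, and hence to each word. The empty word is $1$. We write $\operatorname{fix}(\alpha)$ for the fraction of points fixed by a permutation $\alpha$, and $\operatorname{ag}(\alpha,\beta)=\operatorname{fix}(\alpha^{-1}\beta)$.

A *test* is a finite set $K$ of words together with a function $\varphi:2^K\to\mathbb Q$. Its mean under $\sigma$ is
$$\langle\varphi\rangle_\sigma=\frac1{|\Omega|}\sum_{v\in\Omega}\varphi(\{w\in K:\sigma(w)v=v\}).$$

**Lemma 2** ([11, Theorems 7.3 and 7.4], [12, Theorem 2.31]). *From a Turing machine $\mathsf M$ one can compute a $\{0,1\}$-valued test $\varphi_{\mathsf M}$ with the following properties. If $\mathsf M$ halts, then $\langle\varphi_{\mathsf M}\rangle_\sigma=0$ for some finite action. Otherwise $\inf_\sigma\langle\varphi_{\mathsf M}\rangle_\sigma>0$.*

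In the language of [11], $\varphi_{\mathsf M}$ indicates that some challenge of positive weight fails. See also [9, Proposition 2].

## III. The Standard ISAC System

### A. Channel Model

All alphabets are finite. The pairs $(S_i,S_{T,i})$ of state and SI-T are i.i.d. The encoder forms $X_i$ from a uniform message $M\in[2^{nR}]$ and from $S_T^{i-1}$, $S_T^i$ or $S_T^n$. These are the strictly causal (SC), causal (C) and noncausal (NC) cases.

A memoryless channel with input $(X_i,S_i)$ gives $Z_{1,i}=(Y_{1,i},X_i)$ to the radar and $Z_{2,i}=(Y_{2,i},S_{R,i})$ to the user. Here $S_R$ is the user's side information. In monostatic mode the encoder also sees the past echoes $Y_1^{i-1}$, and in bistatic mode it does not. There is no feedback from the user. The user decodes $M$ from $Z_2^n$, and the radar estimates $S^n$ from $Z_1^n$ under a distortion function $d$.

**Definition 1.** For $*\in\{\mathrm{SC},\mathrm C,\mathrm{NC}\}$, the C-D function $C^*(D)$ is the supremum of the rates of code sequences whose error probability tends to zero and whose expected average distortion has limit superior at most $D$.

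Clearly $C^{\mathrm{SC}}\le C^{\mathrm C}\le C^{\mathrm{NC}}$, and each function is non-decreasing.

**Definition 2.** A system is *elementary* if

- $S$ is uniform on a binary vector space and $S_T=S$;
- $d(s,\hat s)=\mathbb 1\{s\ne\hat s\}$ and $Y_1$ is constant;
- $P_{Z_2|XS}=P_{Y_2|X}P_{S_R|S}$, with rational probabilities.

In an elementary system the two radar modes coincide, and the radar learns the state only from the waveform.

### B. Capacity-Distortion Function

**Theorem 1.** *Fix $*\in\{\mathrm{SC},\mathrm C,\mathrm{NC}\}$.*

1. *There are finite alphabets such that $C^*(0)$ is not upper semicomputable on the elementary systems with these alphabets.*
2. *For every $G>0$, no algorithm approximates $C^*(0)$ within $G$ bits for all elementary systems, the alphabets being part of the input.*

*Both statements also hold for $C^*(D)$ when a rational $D>0$ is part of the input.*

*Proof.* See Section V-C. ∎

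### C. Discussion

By a *finite-letter formula* for given alphabets we mean an expression
$$\max\{F_0(P,D,Q):\ F_1(P,D,Q)\ge0,\dots,F_m(P,D,Q)\ge 0\}.\tag{1}$$
Here $P$ denotes the system's probabilities, $Q$ ranges over a finite-dimensional probability simplex, and the $F_j$ are computable continuous functions. This allows any fixed number of channel uses and of auxiliary variables on finite alphabets. It also allows Markov, distortion and mutual-information constraints.

**Corollary 1.** *For the alphabets in Theorem 1, no finite-letter formula equals $C^*(D)$ for all systems.*

*Proof.* The value (1) is smaller than a rational $r$ exactly when the computable number $\max_Q\min(F_0-r,F_1,\dots,F_m)$ is negative. So (1) is upper semicomputable. ∎

The alphabets we obtain are very large. Theorem 1 concerns the dependence of the C-D function on the system. We do not exhibit a single system whose C-D value is a noncomputable number, as [10] does for Gaussian network capacity.

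### D. Special Cases

#### 1) Uninformed user

If $Z_2$ is independent of $S_T$ given $X$, then $C^{\mathrm{SC}}$ and $C^{\mathrm C}$ are given by [1, Proposition 4].

#### 2) Fully informed user

**Proposition 1.** *Suppose that the radar is bistatic and $S_T$ is a function of $Z_2$. Then*
$$C^{\mathrm{SC}}(D)=\max\,\min\{I(X;Z_2),\ H(X)-I(V;S_T|X,Y_1)\}$$
*whenever the right side is positive. The maximum is over $P_X$, $P_{V|XS_T}$ and estimators $h$, with $X$ independent of $(S,S_T)$, $\mathbb E\,d(S,h(V,X,Y_1))\le D$ and $|\mathcal V|\le|\mathcal X||\mathcal S_T|+1$.*

*Proof.* See Appendix A. ∎

Remark 1 below shows that uncomputability occurs arbitrarily close to either special case.

## IV. Permutation Problems

### A. A Fixed Set of Words

For a finite set $K$ of words and $c\in\mathbb Q^K$, define
$$\Lambda_K(c)=\sup_\sigma\sum_{w\in K}c_w\operatorname{fix}(\sigma(w)),$$
where the supremum is over all finite actions.

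**Proposition 2.** *There is a finite set $K$ such that $\Lambda_K$ is not upper semicomputable on $\mathbb Q^K$.*

*Proof.* See Appendix B. ∎

### B. Pairwise Checks

Our channel will only compare permutations in pairs, so we rewrite $\Lambda_K$ accordingly. We assume $1\notin K$, since the empty word only adds a constant.

Let $\mathcal W$ consist of $1$, the generators, their inverses, and all suffixes of the reduced words in $K$. Put $\mathcal A=\mathcal W^2$ and $\mathcal T=\mathcal A\times\{1,2\}$. Consider families $\pi=(\pi_t)_{t\in\mathcal T}$ of permutations of $[n]$, and let $\tau_a=\pi_{a,2}\pi_{a,1}^{-1}$.

A *check* is a pair $e=\{a,a'\}\subset\mathcal A$ with a kind and a weight $c_e$. Its agreement is
$$\operatorname{ag}_e(\pi)=\begin{cases}\operatorname{ag}(\pi_{a,1},\pi_{a',1})&\text{for kind 1},\\ \operatorname{ag}(\pi_{a,2},\pi_{a',2})&\text{for kind 2},\\ \operatorname{ag}(\tau_a,\tau_{a'})&\text{for kind 3}.\end{cases}$$

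We use two groups of checks.

- *Structural checks.* Distinct $(u,v),(u',v')\in\mathcal A$ form a check of kind 1 if $v=v'$, of kind 2 if $u=u'$, and of kind 3 if $uv=u'v'$. Each has weight $\Gamma=21\sum_w|w||c_w|$. Let $m_0$ be their number.
- *Scoring checks.* For $w\in K$, the pair $\{(w,w),(1,1)\}$ is a check of kind 2 and weight $c_w$.

No pair is used twice, because the three structural conditions exclude each other and $w\neq1\neq w^2$. Let $\Phi(\pi)=\sum_ec_e\operatorname{ag}_e(\pi)$ and $\Phi^*=\sup_{n,\pi}\Phi(\pi)$.

**Lemma 3.** $\Phi^*=\Gamma m_0+\Lambda_K(c)$.

*Proof.* See Appendix C. ∎

## V. From Permutations to an ISAC System

### A. Channel Model

Let $k=|\mathcal T|$ and fix distinct rationals $p_t\in(0,1)$, $t\in\mathcal T$. A small rational $\lambda\in(0,1/k]$, depending only on $(p_t)$, is chosen in Appendix E. Put $\ell=\lceil k/\lambda\rceil$.

The state $S$ is uniform on $\mathbb F_2^{\mathcal T}$, and the input is $X=(B,X')\in\mathbb F_2^{\mathcal T}\times\mathbb F_2^\ell$. In each channel use, the user is shown the following bits and is told which ones they are. All the random choices listed are independent.

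1. *Basic observations.* Each $S_t$ and each $B_t$ is shown with probability $p_t$.
2. *Links.* Each $B_{a,1}\oplus B_{a,2}$ is shown with probability $\lambda$.
3. *Correlated observations.* For $s=1,2$, the bits $S_{a,s}$ with $a\in E_s$ are shown. The random set $E_s\subseteq\mathcal A$ is defined below.
4. *Probes.* For each check $e=\{a,a'\}$, a bit $P_e$ is shown with probability $\theta\mu_e$. For kinds $s=1,2$ it is $B_{a,s}\oplus B_{a',s}$. For kind 3 it is $S_{a,1}\oplus S_{a',1}$.
5. *Data bits.* Each bit of $X'$ is shown with probability $1-\lambda$.

The parameters $\mu_e$ and $\theta$ are fixed in the next subsection. The observations of $X$ form $Y_2$, and those of $S$ form $S_R$.

The set $E_s$ has at most two elements, and
$$\Pr\{E_s=\{a,a'\}\}=\lambda^2\big(1+\eta_s(\{a,a'\})\big).$$
Here $\eta_1(e)=\operatorname{sgn}c_e$ for checks of kind 1, $\eta_2(e)=\operatorname{sgn}c_e$ for checks of kinds 2 and 3, and all other values are zero. The singletons receive the probabilities that make $\Pr\{a\in E_s\}=\lambda$ for every $a$. This is possible because $\lambda\le1/k$.

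The system is elementary, and its alphabets do not depend on $c$ or $\theta$.

The roles of the observations are as follows. The basic observations force a nearly optimal code to send each type of state bit essentially uncoded, after a permutation of time. The links and correlated observations preserve this property. The rare probes then reward the permutations according to $\Phi$.

### B. Equivocation

A *coupling* of length $n$ is a pair of random arrays $\mathbf S,\mathbf B\in\mathbb F_2^{\mathcal T\times[n]}$, each a function of the other. Neither needs to be uniform. The *permutation coupling* of $\pi$ has uniform $\mathbf S$ and $B_{t,i}=S_{t,\pi_t(i)}$, written $\mathbf B=\pi\mathbf S$.

Apply the observations above independently at each time. Let $O_0$ denote those of item 1, $O$ those of items 1–3, and $O^+$ those of items 1–4. Let $\mathbf P_e=(P_{e,i})_{i\in[n]}$, and define
$$F=\tfrac1nH(\mathbf S|O^+),\qquad \gamma=k-\tfrac1nH(\mathbf S).$$

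**Lemma 4.** *One can compute rationals $f_0$, $g_e$ and $\nu_e>0$, independent of $n$ and $\pi$, such that every permutation coupling satisfies $H(\mathbf S|O)=nf_0$ and*
$$H(\mathbf P_e|O)=\sum_iH(P_{e,i}|O)=n\big(g_e-\operatorname{sgn}(c_e)\,\nu_e\operatorname{ag}_e(\pi)\big).$$

*Proof.* Call the two bits $B_{(a,1),i},B_{(a,2),i}$ a *cell*. Every observation in $O$ concerns one cell. Given $O$, the cells are therefore independent, and each bit is either determined or uniform. A cell is governed by seven independent mask indicators whose law depends only on $a$. This gives $f_0$.

The $n$ bits of $\mathbf P_e$ involve disjoint pairs of cells. Each has conditional entropy 0 if both its summands are determined, and 1 otherwise.

Put $s=1$ for kind 1 and $s=2$ for the other kinds. The fourteen indicators of the two cells are independent, except possibly for the two that come from $E_s$. These have covariance $\operatorname{sgn}(c_e)\lambda^2$ if the $s$-th bits of the two cells are state bits of the same time, and are independent otherwise. The first case occurs for a fraction $\operatorname{ag}_e(\pi)$ of the probes.

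In that case, the probability that both summands are determined changes by the covariance times the influences of the two indicators. The influence of an indicator is the probability that switching it on makes the summand determined when it otherwise is not. These influences are positive. For kind 3, this is because a shown link transfers knowledge of a cell's second bit to its first. ∎

Set $\mu_e=|c_e|/\nu_e$ and $f_1=\sum_e\mu_eg_e$. For a permutation coupling, Lemma 4 gives
$$\frac1n\sum_e\mu_eH(\mathbf P_e|O)=f_1-\Phi(\pi).\tag{2}$$

The next lemma recovers a permutation from an arbitrary joint distribution.

**Lemma 5.** *From rationals $p\in(0,1)$ and $\xi>0$ one can compute $\delta>0$ with the following property. Let $S,B\in\mathbb F_2^n$ be random, and let $A,A'$ be independent masks that contain each index independently with probability $p$. Suppose that*
$$H(S|B)\le\delta n,\qquad H(B|S)\le\delta n,\qquad H(S|S_A,B_{A'})\ge(\bar p^2-\delta)n.$$
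*Then there are a finite random variable $Q$ and permutations $\pi_Q$ of $[n]$ such that, with $N_i=B_i\oplus S_{\pi_Q(i)}$,*
$$I(Q;S,B)\le\xi n,\qquad H(N^n|Q)\le\xi n.$$

*Proof.* See Appendix D. ∎

**Proposition 3.** *Given $c$ and a rational $\epsilon>0$, one can compute a rational $\theta>0$ such that, for all $n$,*

1. *the permutation coupling of $\pi$ satisfies $F\ge f_0-\theta f_1+\theta\Phi(\pi)$;*
2. *every coupling satisfies $F+\lambda\gamma\le f_0-\theta f_1+\theta(\Phi^*+\epsilon/2)$.*

*Proof.* See Appendix E. ∎

### C. Capacity-Distortion Function

**Theorem 2.** *For every finite set $K$ of words there are finite alphabets and an algorithm with the following property. Given $c\in\mathbb Q^K$ and a rational $\epsilon>0$, it outputs an elementary system on these alphabets and rationals $R_0$, $\theta>0$, $D_0>0$ such that*
$$R_0+\theta\Lambda_K(c)\le C^{\mathrm{SC}}(0)\le C^{\mathrm{NC}}(D_0)\le R_0+\theta\big(\Lambda_K(c)+\epsilon\big).\tag{3}$$

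*Proof.* See Appendix F. ∎

*Proof of Theorem 1.* Take $K$ from Proposition 2. For $D\in\{0,D_0\}$ and each causality level, (3) gives
$$\frac{C^*(D)-R_0}{\theta}\in[\Lambda_K(c),\,\Lambda_K(c)+\epsilon].$$
Suppose that $C^*$ were upper semicomputable. Running its algorithm for $\epsilon=1,\frac12,\frac13,\dots$ in parallel would list rationals with infimum $\Lambda_K(c)$, contradicting Proposition 2. This proves part 1.

For part 2, group $m$ channel uses into one, with Hamming distortion on the grouped state. The new system is elementary. Any code for it is a noncausal code for the original system with no larger distortion. Conversely, the scheme in Appendix F is strictly causal for the new system when its block length is divisible by $m$. This is arranged by taking $m$ disjoint copies of $\pi$.

Both outer terms of (3) are thus multiplied by $m$. An approximation within $G$ bits would give $\Lambda_K(c)$ within $\epsilon+G/(m\theta)$, which can be made arbitrarily small. ∎

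**Remark 1.** The $p_t$ are arbitrary distinct rationals, and the proof works for all sufficiently small $\lambda$ and then $\theta$. Moreover,
$$I(S;S_R)\le\sum_tp_t+k\lambda+\theta\sum_e\mu_e,\qquad H(S|S_R)\le\sum_t\bar p_t.$$
So for every $\eta>0$, part 1 of Theorem 1 remains true under the promise $I(S;S_R)\le\eta$. It also remains true under the promise $H(S|S_R)\le\eta$. The alphabets then depend on $\eta$.

## VI. Conclusion

For strictly causal SI-T and a bistatic radar that knows the waveform, the C-D function is single-letter when the user learns nothing about the SI-T and when the user learns all of it. With partial knowledge it is uncomputable, even on fixed alphabets, and the same is true for causal and noncausal SI-T. Exact characterizations and globally convergent algorithms therefore require structural assumptions such as that of [1]. Our results do not cover small alphabets, Gaussian models or feedback from the user.

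## Appendix A: Proof of Proposition 1

### A. Proof of Achievability

We use block Markov coding with independent codebooks $x^n(m_b,l_{b-1})$ drawn from $P_X$. The index $l_b$ is the Wyner–Ziv index [18] of the block-$b$ source $(X,S_T)$ for side information $(X,Y_1)$. It needs a rate $R_s>I(V;S_T|X,Y_1)$.

By induction the user knows $l_{b-1}$, and so decodes $m_b$ if $R<I(X;Z_2)$. It then knows the source sequence of block $b$ and computes $l_b$ itself. The radar reads $(m_b,l_{b-1})$ from the codeword if $R+R_s<H(X)$, and reconstructs the previous block. The last block is negligible as the number of blocks grows.

### B. Proof of Converse

Fano's inequality and strict causality give $nR-o(n)\le\sum_iI(X_i;Z_{2,i})$. Let $V_i=(X^n,Y_1^{i-1},Y_{1,i+1}^n)$. Then also
$$\begin{aligned}nR-o(n)&\le I(M;Z_2^n|S_T^n)\le H(X^n|S_T^n)\\&=H(X^n,Y_1^n)-I(S_T^n;X^n,Y_1^n)-H(Y_1^n|X^n,S_T^n)\\&\le\sum_i\big[H(X_i,Y_{1,i})-I(S_{T,i};V_i,X_i,Y_{1,i})-H(Y_{1,i}|X_i,S_{T,i})\big]\\&=\sum_i\big[H(X_i)-I(V_i;S_{T,i}|X_i,Y_{1,i})\big].\end{aligned}$$
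The last step uses that $X_i$ is independent of $S_{T,i}$.

The chain $V_i-(X_i,S_{T,i})-(S_i,Y_{1,i},Z_{2,i})$ holds, and $\hat S_i$ is a function of $(V_i,Y_{1,i})$. Include a uniform time index in $V$, and use the concavity of $H(X)$ and $I(X;Z_2)$ in $P_X$. The support lemma [18] gives the cardinality bound, and compactness lets us pass to the limit. ∎

## Appendix B: Proof of Proposition 2

We simulate all the tests of Lemma 2 with one finite set of words. A computation is encoded by local rules, as in tiling problems [17]. The size of a grid selects the test.

### A. A Universal Evaluator

Let $\sigma_0,\sigma_1,\dots$ be permutations of a finite set with a root $v$. We keep a pointer $u$, initially $v$, and a two-bit register, initially $00$.

Both are driven by a deterministic Turing machine $\mathsf U$ that starts on a blank tape with cells $0,1,\dots$ Each control state carries an exponent $\varsigma\in\{-1,0,1\}$ and a register update. In a step with the head at cell $i$, the register is updated as a function of its content and of the answer $\mathbb 1\{u=v\}$. Then $u$ is replaced by $\sigma_i^\varsigma u$.

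The machine never reads the register. So the pointer at time $j$ is $w_j(\sigma)v$, for a word $w_j$ that depends only on $j$.

We program $\mathsf U$ to go through all Turing machines $\mathsf M$, compute $\varphi_{\mathsf M}$, and evaluate its disjunctive normal form in the register. To query a word, it moves the pointer along that word and back. The second register bit holds the current conjunction and the first holds the disjunction.

Hence there is a computable $N_{\mathsf M}\ge3$ such that, at time $N_{\mathsf M}-1$, the first register bit equals the value of $\varphi_{\mathsf M}$ at $v$.

### B. Local Rules

A *model* is a finite set $\Omega$ with permutations $\mathsf x,\mathsf y,\mathsf a,\mathsf p$ and a label at each point. A label consists of three marks $\mathrm{col},\mathrm{row},\mathrm{dia}\in\{0,1\}$, a bit $b$, a tape symbol, and possibly a head with a control state and a register. The rules at a point $v$ are:

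- **R1.** $\mathsf{xy}v=\mathsf{yx}v$, $\mathsf{ay}v=\mathsf{ya}v$ and $\mathsf{px}v=\mathsf{xp}v$.
- **R2.** The marks col, row and dia are preserved by $\mathsf y$, $\mathsf x$ and $\mathsf{xy}$, respectively. The sum of the three marks is not 2, and $b(\mathsf xv)-b(v)=\mathrm{col}(v)-\mathrm{dia}(v)$ as integers.
- **R3.** The marks row and dia are preserved by $\mathsf a$.
- **R4.** If $\mathrm{row}(v)=1$, then $\mathsf pv=v$ and the tape symbol is blank. There is a head exactly when $\mathrm{col}(v)=1$, and it has the initial state and register.
- **R5.** If $\mathrm{row}(\mathsf yv)=0$, the tape symbol and head at $\mathsf yv$ follow from those at $\mathsf x^{-1}v,v,\mathsf xv$ by one step of $\mathsf U$. The answer given to a register is whether $\mathsf p$ fixes the point carrying that head. If in addition $v$ carries a head with exponent $\varsigma$, then $\mathsf{py}v=\mathsf y\mathsf a^\varsigma\mathsf pv$.

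Associate with a model the vector of the densities of four sets of points:

1. those that violate a rule;
2. those with $\mathrm{col}=1$;
3. those with $\mathrm{col}=\mathrm{row}=1$;
4. those with $\mathrm{row}(\mathsf yv)=1$ that carry a head whose first register bit is 1.

Let $\mathcal P\subseteq[0,1]^4$ be the closure of the set of these vectors. It is convex, by taking disjoint unions. We claim that, with $N=N_{\mathsf M}$,
$$(0,N^{-1},N^{-2},0)\in\mathcal P\iff\mathsf M\text{ halts}.\tag{4}$$

Suppose that $\mathsf M$ halts. Take an action on a set $\Omega_0$ with $\langle\varphi_{\mathsf M}\rangle_\sigma=0$, letting unused generators act trivially. On $\Omega_0\times\mathbb Z_N^2$, let $\mathsf x,\mathsf y$ be the two shifts. For $0\le i,j<N$, put
$$\mathsf a(v,i,j)=(\sigma_iv,i,j),\qquad\mathsf p(v,i,j)=(w_j(\sigma)v,i,j).$$
Let col, row, dia and $b$ indicate $i=0$, $j=0$, $i=j$ and $1\le i\le j$, respectively. Write the configuration of $\mathsf U$ at time $j$ in row $j$. It fits, because the head is in a cell of index at most $j$. This model has the vector in (4).

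Conversely, take models whose vectors converge to the one in (4). Along a subsequence, the law of the pattern $(i,j)\mapsto\text{label}(\mathsf x^i\mathsf y^jv)$, for uniform $v$, converges. The limit is a stationary random pattern on $\mathbb Z^2$ that obeys R2.

In this pattern, let $A_1,A_2,A_3\subseteq\mathbb Z$ be the marked values of $i$, $j$ and $i-j$. Since two marks imply the third,
$$A_1-A_2\subseteq A_3,\qquad A_1-A_3\subseteq A_2,\qquad A_2+A_3\subseteq A_1.$$
If $|A_1|\ge2$, the rule for $b$ makes $A_3$ nonempty. The inclusions then give $A_1-A_1+A_1\subseteq A_1$, and the three sets are cosets of one subgroup of $\mathbb Z$.

Thus, if $t$ is the density of $A_1$, the points with $\mathrm{col}=\mathrm{row}=1$ have density $t^2$. This also holds when $|A_1|\le1$. Stationarity gives $\mathbb Et=N^{-1}$ and $\mathbb Et^2=N^{-2}$. So $t=1/N$ almost surely, and the marks form a grid of period $N$.

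Return to the finite models, and let $\Omega_0$ be the set of points with $\mathrm{col}=\mathrm{row}=1$. Each statement that follows holds outside $o(|\Omega|)$ points. Every point is uniquely $\mathsf x^i\mathsf y^jv$ with $v\in\Omega_0$ and $0\le i,j<N$. The marks row and dia at its next $N$ images under $\mathsf y$ determine $(i,j)$. By R1 and R3, $\mathsf a$ therefore preserves $(i,j)$.

So $\mathsf x^{-i}\mathsf a\mathsf x^i$ agrees on $\Omega_0$ with a permutation $\sigma_i$ of $\Omega_0$. Induction on $j$, using R1, R4 and R5, gives
$$\mathsf p\,\mathsf x^i\mathsf y^jv=\mathsf x^i\mathsf y^j\,w_j(\sigma)v.$$
It also shows that the square based at $v$ records the run of $\mathsf U$ with root $v$. The fourth density tends to zero, so $\langle\varphi_{\mathsf M}\rangle_\sigma\to0$. By Lemma 2, $\mathsf M$ halts. This proves (4).

A point lies outside $\mathcal P$ exactly when a rational linear functional strictly separates it from $\mathcal P$. If the support function of $\mathcal P$ were upper semicomputable, (4) would let us enumerate the non-halting machines. Hence it is not.

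### C. Linearization

Encode each label bit by a new generator $z$, reading the bit at $v$ as $\mathbb 1\{zv=v\}$ and mapping bit strings onto the label set. Every action then defines a model. Conversely, the densities of every model arise from an action on $\Omega\times\{0,1\}$.

The bit at $wv$ tells whether $w^{-1}zw$ fixes $v$. So the four densities are means of tests on one finite word set $K_0$. Each value of the support function is then $\sup_\sigma\langle\varphi\rangle_\sigma$ for a computable test $\varphi$ on $K_0$. It remains to express this supremum as $\Lambda_K(c)$, with $K$ independent of $\varphi$.

Let $m=|K_0|$, and write $\varphi(A)=\sum_{T\subseteq A}b_T$ by Möbius inversion. Add generators $J$ and $z_w$ for $w\in K_0$, and let $z_T=\prod_{w\in T}z_w$ in a fixed order. Abbreviate $\operatorname{fix}(\sigma(w))$ by $\langle w\rangle$, and define
$$\begin{aligned}r_w&=1-\langle z_w\rangle-\langle J^{-1}z_w\rangle+\langle J\rangle,\\ r'_w&=\langle z_w\rangle+\langle w\rangle-2\langle wz_w\rangle+2\langle wJ\rangle+2r_w,\\ \Pi&=\sum_{j=1}^m\langle J^j\rangle+\sum_w(mr_w+r'_w).\end{aligned}$$

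The fraction of points with $z_wv\notin\{v,Jv\}$ is at most $r_w$. Hence $\langle wz_w\rangle$ exceeds the fraction fixed by both $w$ and $z_w$ by at most $\langle wJ\rangle+r_w$. The fraction fixed by exactly one of them is therefore at most $r'_w$.

Outside a fraction $\Pi$ of the points, the following hold for all $w$:

- $J^jv\ne v$ for $1\le j\le m$;
- $z_wJ^jv\in\{J^jv,J^{j+1}v\}$ for $0\le j<m$;
- $z_w$ fixes $v$ if and only if $w$ does.

At such a point, $z_T$ fixes $v$ exactly when all $w\in T$ do. Consequently
$$\sum_Tb_T\langle z_T\rangle-\Pi\sum_T|b_T|\le\langle\varphi\rangle_\sigma.$$

Any action of the old generators extends to $\Omega\times\mathbb Z_{m+1}$ with equality here. Let $J$ shift the second coordinate, and let $z_w$ shift it exactly over the points moved by $w$. Then $\Pi=0$.

The two sides thus have the same supremum. The left side is a linear combination of fixed-point fractions of words that depend only on $K_0$. ∎

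## Appendix C: Proof of Lemma 3

Given $\sigma$, put $\pi_{(u,v),1}=\sigma(v)^{-1}$ and $\pi_{(u,v),2}=\sigma(u)$. All structural checks have agreement 1, and the scoring check of $w$ has agreement $\operatorname{fix}(\sigma(w))$. Hence $\Phi^*\ge\Gamma m_0+\Lambda_K(c)$.

Conversely, let $\pi$ be given, and let $\delta$ be the sum of $1-\operatorname{ag}_e(\pi)$ over the structural checks. Replacing $\pi_{a,s}$ by $\pi_{(1,1),s}^{-1}\pi_{a,s}$ changes no agreement. So we may assume $\pi_{(1,1),s}=\mathrm{id}$.

Put $\alpha_v=\pi_{(1,v),1}$ and $\beta_u=\pi_{(u,1),2}$. We measure distances in the bi-invariant metric $1-\operatorname{ag}$.

By the checks of kinds 1 and 2, $\tau_{(u,v)}$ is within $2\delta$ of $\beta_u\alpha_v^{-1}$. If $uv\in\mathcal W$, comparison with $\tau_{(uv,1)}$ shows that $\beta_u\alpha_v^{-1}$ is within $5\delta$ of $\beta_{uv}$. The case $u=1$ puts $\alpha_v^{-1}$ within $5\delta$ of $\beta_v$. So $\beta_u\beta_v$ is within $10\delta$ of $\beta_{uv}$.

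Define $\sigma(g)=\beta_g$ for each generator $g$. Then $\sigma(g^{-1})$ is within $10\delta$ of $\beta_{g^{-1}}$. By induction on suffixes, $\sigma(w)$ is within $20|w|\delta$ of $\beta_w$.

The agreement of the scoring check of $w$ is therefore within $21|w|\delta$ of $\operatorname{fix}(\sigma(w))$. This gives $\Phi(\pi)\le\Gamma(m_0-\delta)+\Lambda_K(c)+\Gamma\delta$. ∎

## Appendix D: Proof of Lemma 5

Let $z\le3^{-4}$ be a small positive rational. Put $\zeta=z^{1/4}$ and $\delta=\frac12z^{11}\min(p,\bar p)^2$. All constants in $O(\cdot)$ below are absolute.

### A. Revealing a Sparse Sample

We condition on a random sample to reduce correlations, as in [16], [9]. Give the masks $A,A'$ variable densities $x,y$, and let
$$Q=(A,A',S_A,B_{A'}),\qquad f(x,y)=\tfrac1nH(S,B|Q).$$
The function $f$ is a polynomial. Differentiating with respect to an inclusion probability takes the difference between including and excluding that index. This gives
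$$\sum_{j\ne j'}I(S_j;S_{j'}|Q)=n\bar x^2f_{xx},\qquad \sum_{i,j}I(B_i;S_j|Q)=n\bar x\bar yf_{xy},\tag{5}$$
and the analogous identity for $B$ and $f_{yy}$. In particular, $f$ is convex in each variable and $f_{xy}\ge0$.

At the corners, $f(0,0)\le1+\delta$, $f(1,0)\le\delta$, $f(0,1)\le\delta$ and $f(1,1)=0$. Hence $r=\bar x\bar y+\delta-f$ is nonnegative and concave in each variable. By hypothesis, $r(p,p)\le2\delta$.

A nonnegative concave function on $[0,1]$ is at most its value at $p$ divided by $\min(p,\bar p)$. Applying this in each variable gives $0\le r\le z^{11}$ on the whole square.

Now draw $x=x_1+x_2$ and $y=y_1+y_2$, with all four terms independent and uniform on $[0,z]$. The posterior law of $(S,B)$ given $Q$ does not depend on $(x,y)$. The mean of each second derivative of $r$ is an averaged second difference divided by $z^2$, so its absolute value is at most $2z^9$. By (5),
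$$\sum_{j\ne j'}I(S_j;S_{j'}|Q)+\sum_{i\ne i'}I(B_i;B_{i'}|Q)\le4z^9n,\qquad\sum_{i,j}I(B_i;S_j|Q)\ge(1-5z)n.\tag{6}$$

Also $I(Q;S,B)\le\mathbb E(|A|+|A'|)=2zn$. The bound on $r(0,0)$ gives $H(S),H(B)\ge(1-z^{11})n$, and so
$$H(S|Q),\ H(B|Q)\ge(1-3z)n.\tag{7}$$

### B. Discarding Exceptional Bits

A subscript $q$ refers to the posterior law given $Q=q$. Call a bit *frozen* if its entropy $H_q$ is at most $z^2$, and *live* otherwise.

Consider the function
$$\Psi(x,y)=\sum_j\mathbb E\min\{H_Q(S_j),z^2\}\in[0,z^2n].$$
The truncated entropy is concave in the posterior. So revealing $B_i$ cannot increase any summand in expectation. For a frozen $S_j$, it decreases the summand by at least $I_q(B_i;S_j)$. Therefore
$$\mathbb E\sum_{j\text{ frozen}}\ \sum_iI_Q(B_i;S_j)\le-\Psi_y.$$
Averaging over $y_1$ bounds the right side by $zn$. The same holds with $S$ and $B$ exchanged. Pairs with a frozen member thus contribute at most $2zn$ to the last sum in (6).

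View the bits as signs, and let $\rho$ denote posterior correlation coefficients of live bits. Since $h_2(t)\le2\sqrt{t\bar t}$, a live sign has variance at least $z^4$. Pinsker's inequality then gives $\rho^2\le2z^{-8}I_q$.

Let $\mathcal E_q$ be the sum of $\rho^2$ over all ordered pairs of distinct live bits within $S$ and within $B$. By (6), $\mathbb E\mathcal E_Q\le8zn$. For any sets $\mathcal I,\mathcal J$ of live bits of $B$ and $S$,
$$\sum_{i\in\mathcal I,\,j\in\mathcal J}\rho(B_i,S_j)^2\le\sqrt{(|\mathcal I|+\mathcal E_q)(|\mathcal J|+\mathcal E_q)}.\tag{8}$$
This is the Cauchy–Schwarz inequality for $\sum_{\mathcal I}\hat B_i\otimes\hat B_i$ and $\sum_{\mathcal J}\hat S_j\otimes\hat S_j$, where hats denote standardized variables in $L^2$.

Call a live bit *regular* if its mean, as a sign, is at most $\zeta$ in absolute value, and it has $\rho^2<1/4$ with every other live bit of the same vector. A sign of mean $m$ has entropy at most $1-m^2/2$. By (7) and the bound on $\mathcal E_Q$, the expected number of irregular live bits is $O(\zeta^2)n$.

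For two bits, the $\chi^2$-information equals $\rho^2$, so $I_q\le\log(1+\rho^2)\le2\rho^2$. By (8) and Cauchy–Schwarz over $Q$, live pairs with an irregular member contribute $O(\zeta)n$ to the last sum in (6). Writing $\sum'$ for sums over regular pairs $(B_i,S_j)$, we obtain
$$\mathbb E{\sum}'I_Q\ge(1-O(\zeta))n,\qquad\mathbb E{\sum}'\rho^2\le(1+8z)n.\tag{9}$$

### C. Extracting the Matching

We claim that every regular pair satisfies
$$I_q\le(1-\zeta)^{-2}\Big(\rho^2-\tfrac19\rho^2(1-\rho^2)\Big).\tag{10}$$

Let $b=\Pr_q\{B_i=1\}$ and $a=\Pr_q\{B_i=1|S_j\}$. Then $I_q$ is the mean of the binary divergence
$$D(a\|b)=\frac{(a-b)^2}{\ln2}\int_0^1\frac{\bar t\,dt}{c_t\bar c_t},\qquad c_t=\bar tb+ta.$$
Each of $c_t$ and $\bar c_t$ is at least $1-\zeta$ times its value for $b=1/2$.

With $m=2a-1$, the function $D(a\|\frac12)/m^2$ is a power series in $m^2$. Its coefficients are nonnegative and sum to 1, and the first is $1/(2\ln2)<3/4$. It is therefore at most $1-\frac14(1-m^2)=1-a\bar a$. Using $4\le1/(b\bar b)$, we get
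$$D(a\|b)\le(1-\zeta)^{-2}\,\frac{(a-b)^2}{b\bar b}\,(1-a\bar a).$$
The middle factor equals $\rho^2\hat S_j^2$. It has mean $\rho^2$ and is at least $\rho^2/2$, because $\zeta\le1/3$. Moreover $\mathbb E_q[a\bar a]=b\bar b(1-\rho^2)\ge\frac29(1-\rho^2)$. This proves (10).

Together, (9) and (10) give
$$\mathbb E{\sum}'\rho^2\ge(1-O(\zeta))n,\qquad\mathbb E{\sum}'\rho^2(1-\rho^2)=O(\zeta)n.$$
So the regular pairs with $\rho^2\ge3/4$ already have expected total $\rho^2$ at least $(1-O(\zeta))n$. These pairs form a matching. Indeed, two partners of one bit would span lines at an angle of at most $60^\circ$, contradicting their regularity. Extend the matching to a permutation $\pi_q$.

A matched pair satisfies $|\mathbb E_q(-1)^{N_i}|\ge|\rho|(1-\zeta^2)-\zeta^2\ge\rho^2-2\zeta^2$. The average of $|\mathbb E_Q(-1)^{N_i}|$ over $i$ and $Q$ is thus $1-O(\zeta)$. By subadditivity and concavity, $H(N^n|Q)\le nh_2(O(\zeta))$. It remains to choose $z$ small enough in terms of $\xi$. ∎

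## Appendix E: Proof of Proposition 3

For part 1, subadditivity gives
$$H(\mathbf S|O^+)\ge H(\mathbf S|O)-\theta\sum_e\mu_e\sum_iH(P_{e,i}|O).$$
Now apply Lemma 4 and (2).

For part 2, fix a coupling and define
$$\Delta=\sum_t\bar p_t^2-\tfrac1nH(\mathbf S|O_0).$$
For $U\subseteq\mathcal T$, let $\mathbf S_U$ and $\mathbf B_U$ denote the complete rows with indices in $U$.

### A. The Basic Observations

We show that there is a constant $C\ge1$, computable from $(p_t)$, such that
$$\gamma\le C\Delta,\qquad H(\mathbf B_t|\mathbf S_t)\le C\Delta n,\qquad H(\mathbf S_t|\mathbf B_t)\le C\Delta n.\tag{11}$$
In particular, $\Delta\ge0$.

The function $\psi(U,U')=\frac1nH(\mathbf S|\mathbf S_U,\mathbf B_{U'})$ is supermodular in each argument and satisfies $0\le\psi\le k-\max(|U|,|U'|)$. These conditions define a rational polytope of functions. Let $U,U'$ be independent random sets that contain each $t$ independently with probability $p_t$. Applying Lemma 1 to each of the $2k$ rows gives
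$$\tfrac1nH(\mathbf S|O_0)\le\mathbb E\psi(U,U').$$
We claim that $\psi^*(U,U')=k-|U\cup U'|$ is the unique maximizer of the right side over the polytope.

Number the elements of $\mathcal T$ so that $p_1>\dots>p_k$. A supermodular function $g$ satisfies the greedy inequality [15]
$$g(U)\le g(\varnothing)+\sum_{t\in U}\big(g([t])-g([t-1])\big),\tag{12}$$
with equality on initial segments. Hence replacing $U$, and then $U'$, by independent random initial segments $\tilde U,\tilde U'$ with the same marginals cannot decrease $\mathbb E\psi$. It follows that
$$\mathbb E\psi(U,U')\le\mathbb E\big(k-|\tilde U\cup\tilde U'|\big)=\sum_t\bar p_t^2=\mathbb E\psi^*(U,U').$$

Suppose that equality holds. Every pair $(U,U')$ has positive probability, so (12) is always tight in the first argument. By symmetry it is always tight in the second. Since $\psi$ vanishes when either argument is $\mathcal T$, it has the form
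$$\psi(U,U')=\sum_{t\notin U,\ t'\notin U'}m_{tt'}.$$
The bounds on $\psi$ show that $m_{tt'}\ge0$ and that all row and column sums are at most 1. Thus
$$\mathbb E\psi=\sum m_{tt'}\bar p_t\bar p_{t'}\le\tfrac12\sum m_{tt'}(\bar p_t^2+\bar p_{t'}^2)\le\sum_t\bar p_t^2.$$
As the $p_t$ are distinct, equality forces $(m_{tt'})$ to be the identity matrix. This proves the claim.

Write $\psi$ as a convex combination of the vertices of the polytope. This gives
$$\|\psi-\psi^*\|_\infty\le C'\,\mathbb E(\psi^*-\psi)\le C'\Delta,$$
where $C'$ is the largest value of $\|\chi-\psi^*\|_\infty/\mathbb E(\psi^*-\chi)$ over the vertices $\chi\ne\psi^*$. Now (11) follows with $C=\max(1,2C')$. For example, $H(\mathbf B_t|\mathbf S_t)/n=\psi(\{t\},\varnothing)-\psi(\{t\},\{t\})$, and this difference is zero for $\psi^*$.

### B. Links and Correlated Observations

Fix a positive rational $\lambda\le1/(20kC)$. We show that
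$$\tfrac1nH(\mathbf S|O)+\lambda\gamma\le f_0-\Delta/2.\tag{13}$$

Consider three families of bits: all links, all state bits of types $(a,1)$, and all state bits of types $(a,2)$. In items 2 and 3 of the channel, these families have independent masks with marginals $\lambda$. By Lemma 1,
$$H(\mathbf S|O)\le\mathbb E\,H(\mathbf S|O_0,\mathcal F),$$
where $\mathcal F$ includes each whole family independently with probability $\lambda$.

If $\mathcal F$ is empty, the entropy is $n(\sum_t\bar p_t^2-\Delta)$. Otherwise, apply Lemma 1 to the basic masks as well. This leaves an average of terms
$$H(\mathbf S|\mathbf S_U,\mathbf B_{U'},\mathbf L)\le H(\mathbf B_U|\mathbf S_U)+H(\mathbf B|\mathbf B_{U\cup U'},\mathbf L)\le nkC\Delta+n(k-\mathrm{rk}).$$
Here $\mathbf L$ is either all links or nothing, and $\mathrm{rk}$ is the rank of the parities $(B_{U\cup U'},L)$ at one time.

The mean of $k-\mathrm{rk}$ given an empty $\mathcal F$ is $\sum_t\bar p_t^2$. Its overall mean is $f_0$, because it is a sum over $a\in\mathcal A$ and each cell sees the same seven independent indicators as in Lemma 4. Hence
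$$\tfrac1nH(\mathbf S|O)\le f_0-(1-\lambda)^3\Delta+3\lambda kC\Delta.$$
With $\gamma\le C\Delta$ and the choice of $\lambda$, this gives (13).

### C. The Probes

Let $\mu=1+\sum_e\mu_e$ and $\xi=\epsilon/(16k\mu)$. Let $\delta$ be the smallest of the constants that Lemma 5 gives for the pairs $(p_t,\xi)$. Choose $\theta>0$ with
$$\theta\mu\le1,\qquad2kC\theta\mu\le\delta,\qquad2C\theta\mu^2\le\epsilon/8.$$

Reveal the shown probes one check at a time. Those revealed earlier have entropy at most $\theta\mu n$. By Lemma 1, check $e$ therefore reduces the equivocation by at least $\theta\mu_e(H(\mathbf P_e|O)-\theta\mu n)$. With (13) and $\theta\mu^2\le\epsilon/4$, we get
$$F+\lambda\gamma\le f_0-\frac\Delta2-\frac\theta n\sum_e\mu_eH(\mathbf P_e|O)+\frac{\theta\epsilon}4.\tag{14}$$

By (2), $f_1-\Phi^*\le\mu$. So (14) proves part 2 if $\Delta\ge2\theta\mu$. Assume from now on that $\Delta<2\theta\mu$.

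Let $O_{0,t}$ be the basic observations of $\mathbf S_t$ and $\mathbf B_t$. Lemma 1 and (11) give
$$H(\mathbf S_t|O_{0,t})\le\bar p_t\big(\bar p_tn+H(\mathbf S_t|\mathbf B_t)\big)\le(\bar p_t^2+C\Delta)n.$$
The sum of these $k$ entropies is at least $H(\mathbf S|O_0)$. Each of them is therefore at least $(\bar p_t^2-kC\Delta)n$. Since $kC\Delta\le\delta$, Lemma 5 applies to every pair $(\mathbf S_t,\mathbf B_t)$.

Generate the resulting variables $Q_t$ independently given $\mathbf S$, and independently of the channel masks. Let $\Theta$ consist of all the $Q_t$ and the difference arrays $\mathbf N_t$. Then
$$kn-H(\mathbf S|\Theta)\le(\gamma+2k\xi)n.$$

Given $\Theta=\vartheta$, we have $\mathbf B=\pi\mathbf S\oplus\mathbf N$ with fixed $\pi$ and $\mathbf N$. For fixed masks, $O$ and $\mathbf P_e$ are then affine functions of $\mathbf S$. Their linear parts are those of the permutation coupling of $\pi$.

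Put $d_\vartheta=kn-H(\mathbf S|\Theta=\vartheta)$. An affine function of rank $r$ has conditional entropy between $r-d_\vartheta$ and $r$. So $H(\mathbf P_e|O,\Theta=\vartheta)$ is at least its value under the permutation coupling, minus $d_\vartheta$. Averaging over $\vartheta$ and using (2),
$$\frac1n\sum_e\mu_eH(\mathbf P_e|O)\ge f_1-\Phi^*-\mu(\gamma+2k\xi)\ge f_1-\Phi^*-\frac\epsilon4.$$
Substituting this into (14) completes the proof. ∎

## Appendix F: Proof of Theorem 2

Use the system of Section V with the $\theta$ of Proposition 3. Let $r_B$ and $r_S$ be the expected ranks of the parities of $B$ and of $S$ shown in one channel use. Both are computable rationals. Define
$$R_1=(1-\lambda)\ell+r_B+r_S-k,\qquad R_0=R_1+f_0-\theta f_1+\theta\Gamma m_0.$$

### A. Proof of Achievability

Fix $n$ and $\pi$. Transmission takes $L+1$ blocks of length $n$.

*1) Codebook generation.* For each of $2^{LnR}$ messages, draw independent uniform arrays $\mathbf U(j)\in\mathbb F_2^{\mathcal T\times[n]}$ and $\mathbf X'(j)\in\mathbb F_2^{\ell\times n}$, for $j\in[L]$.

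*2) Encoding.* Send zeros in block 1. In block $j+1$, send $\mathbf X'(j)$ and $\mathbf B=\mathbf U(j)\oplus\pi\mathbf S(j)$, where $\mathbf S(j)$ is the state of block $j$. This encoder is strictly causal.

*3) Decoding.* The user pairs its channel outputs $\mathbf Y$ in block $j+1$ with its side information $\mathbf S_R$ from block $j$. These pairs are the outputs of $L$ uses of a memoryless channel with input $(\mathbf U,\mathbf X')$, and the user decodes for that channel. The radar identifies the message from the arrays $\mathbf X'(j)$, subtracts $\mathbf U(j)$, and obtains $\mathbf S(1),\dots,\mathbf S(L)$.

*4) Analysis.* Under uniform inputs, $(\mathbf B,\mathbf X')$ is uniform and independent of $\mathbf S$. Hence
$$H(\mathbf Y|\mathbf S_R)=nr_B+n(1-\lambda)\ell,\qquad H(\mathbf Y|\mathbf S_R,\mathbf U,\mathbf X')=n(k-r_S)-nF,$$
where $F$ belongs to the permutation coupling of $\pi$. The user's error probability thus vanishes as $L\to\infty$ if $R<R_1+F$.

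Since $R_1+F\le k+(1-\lambda)\ell\le\ell$, the probability that another message has the same arrays $\mathbf X'(j)$ also vanishes. The last block adds at most $1/(L+1)$ to the distortion. By Proposition 3 and Lemma 3, taking the supremum over $\pi$ gives $C^{\mathrm{SC}}(0)\ge R_0+\theta\Lambda_K(c)$.

### B. Proof of Converse

Consider noncausal codes of length $n$ with vanishing error probability and distortion $D^{(n)}$. Given the masks, $\mathbf Y$ is a function of $(M,\mathbf S)$. Also, $M$ is independent of $(\mathbf S,\mathbf S_R)$. Fano's inequality therefore gives
$$\begin{aligned}nR-o(n)&\le H(\mathbf Y|\mathbf S_R)-I(\mathbf S;\mathbf Y|\mathbf S_R,M)\\&\le nR_1+H(\mathbf S|\mathbf Y,\mathbf S_R,M).\end{aligned}$$

Let $\hat{\mathbf S}$ be the radar's estimate, which is a function of $(\mathbf B,\mathbf X')$. Put $V=(M,\mathbf X',\mathbf S\oplus\hat{\mathbf S})$, and let $\mathbf Y'$ be the shown data bits. Then
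$$H(\mathbf S|\mathbf Y,\mathbf S_R,M)\le H(\mathbf S\oplus\hat{\mathbf S})+H(\mathbf X'|\mathbf Y',M)+H(\mathbf S|O^+,V).$$
The first term is at most $n\big(h_2(D^{(n)})+kD^{(n)}\big)$. By Lemma 1, the second is at most
$$\lambda H(\mathbf X'|M)\le\lambda H(V|M)=\lambda\big(kn-H(\mathbf S|V)\big).$$

Given $V=v$, the state determines $\mathbf B$ through the encoder. Conversely, $\mathbf B$ determines $\hat{\mathbf S}$ and hence $\mathbf S$. So the conditional law of $(\mathbf S,\mathbf B)$ is a coupling, and the masks remain independent of it.

The second and third terms together are thus at most $n$ times the average of $F+\lambda\gamma$ over these couplings. Proposition 3 and Lemma 3 yield
$$R-o(1)\le R_0+\theta\big(\Lambda_K(c)+\epsilon/2\big)+h_2(D^{(n)})+kD^{(n)}.$$
Choose a rational $D_0\in(0,1/2)$ with $h_2(D_0)+kD_0\le\theta\epsilon/2$. This gives the upper bound in (3). ∎
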